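\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\RV}[1]{\mathrm{#1}}
\newcommand{\Set}[1]{\mathcal{#1}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\pa}{\operatorname{pa}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Point-to-Point Proof of the Partial Decode-and-Forward Rates
for Discrete Half-Duplex Multiple Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the multilevel partial
decode-and-forward theorem of Rost and Fettweis for half-duplex networks
with any number of relays. The network is memoryless with finite alphabets,
and all message levels share one input distribution, as they must for the
theorem to hold. Replacing the dependent auxiliary variables by independent
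random functions turns every decision in the network into the decoding of an
ordinary random code over a memoryless point-to-point channel. No
conditionally generated codebooks or typical sets are needed. The rates for
fixed schedules and for a single message level follow as corollaries.
\end{abstract}

\section{Introduction}
A relay that is too weak to decode a whole message can still help by
forwarding a part of it. This \emph{partial decode-and-forward} strategy is
due to Cover and El~Gamal \cite{CEG}. Full decoding was extended to many
relays in \cite{XK,KGG} by means of Carleial's sliding window
\cite{Carleial}. For \emph{half-duplex} nodes, Kramer \cite{Kramer} observed
that the choice between listening and transmitting can itself carry
information. Rost and Fettweis combined these ideas in their main theorem
\cite[Theorem~1]{RF}, in which the $l$-th of $N$ relays decodes the first
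$l$ of $N+1$ message levels. That theorem is the subject of this paper.

The proof in \cite{RF} is a substitution into the full-duplex result
\cite[Theorem~1]{RFmixed}. Even with its quantization part removed, the
proof of that result needs nested superposition codebooks, whose words depend
on several messages, a rotation of codebooks from block to block, and joint
typicality tests across a window. Tang and Vu \cite{TV} use similar tools
for a different splitting of the message. Related bounds can be derived from
general network coding theorems \cite{LC,LL}, in which case the coding
argument lies in the theorem invoked.

Our proof changes the code so that this multiuser analysis is not needed.
Each message part selects one word from its own i.i.d.\ codebook. The letters
of the word are lookup tables, and all dependence between the transmitted
signals arises when the tables are evaluated. What remains is one
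single-letter inequality and Shannon's point-to-point argument.

The ingredients are known. We keep the delays and the decoding order of
\cite{XK,RFmixed}. The tables are Shannon strategies \cite{Shannon58}, as in
the functional representation lemma \cite{WvdM}, \cite[App.~B]{EGK}.
Independent auxiliary variables are customary for Gaussian relay networks
and also occur in \cite{OM}. The closest work in method is the sliding-window
superposition coding of Wang \textit{et al.}\ \cite{SWSC} for interference
channels, which sends a codeword diagonally through independent layers and
uses point-to-point decoders. The diagonal arrangement is that of D-BLAST
\cite{Foschini}, applied to wireless relaying in \cite{FPT}. Viewing the
positions in a block as independent copies of a network recalls the stacking
of \cite{KEM}. Our contribution is to show that together these devices yield
the theorem of \cite{RF} for every distribution it allows.

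Section~\ref{sec:model} fixes the model and arranges the auxiliary variables
in an array. Section~\ref{sec:df} describes the protocol, proves the theorem
and derives two corollaries. The compress-and-forward and mixed protocols of
\cite{RF} are not treated.

\section{Network model, nomenclature and definitions}\label{sec:model}
We write $[a;b]=\{a,\dots,b\}$, and a set used as an index denotes the
corresponding tuple of variables. All alphabets are finite and logarithms are
binary.

Node $0$ is the source, nodes $1,\dots,N$ are the relays, and node $N+1$ is
the destination. The relays may be numbered in any order. Node $j\in[0;N]$
chooses an input $\RV{X}_j$ and a state $\RV{M}_j\in\{L,T\}$ (listen or
transmit). The channel is memoryless with law
$p(\RV{y}_{[1;N+1]}|\RV{x}_{[0;N]},\RV{m}_{[0;N]})$. The half-duplex
constraint says that $\RV{X}_j$ is a fixed symbol when $\RV{M}_j=L$, and that
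the output $\RV{Y}_j$ of a relay is a fixed symbol when $\RV{M}_j=T$. It is
thus part of the alphabet of $(\RV{X}_j,\RV{M}_j)$ and of the channel law,
and needs no further attention.

\begin{definition}
A code operates over finitely many blocks of $n$ channel uses. The inputs and
states of the source are functions of the message. Those of a relay are
functions of its outputs in earlier blocks. The destination estimates the
message from all its outputs. A rate $R$ is \emph{achievable} if for every
$\epsilon>0$ some code carries at least $R-\epsilon$ bits per channel use
with maximal error probability at most $\epsilon$.
\end{definition}

We call $(j,k)\in[0;N]\times[1;N+1]$ the \emph{cell} in row $j$ at level $k$.
Its set of \emph{parents} is
\[
  \pa(j,k)=\bigl([j;N]\times[1;k]\bigr)\setminus\{(j,k)\}.
\]
A set of cells is \emph{closed} if it contains the parents of each of its
cells.

\begin{definition}\label{def:adm}
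An \emph{admissible distribution} $p$ consists of an array
$\RV{S}=(\RV{S}_j^k)$ with
\begin{equation}\label{eq:factor}
  p(\RV{s})=\prod_{j,k}p\bigl(\RV{s}_j^k\,\big|\,\RV{s}_{\pa(j,k)}\bigr)
\end{equation}
and of input maps: $(\RV{X}_0,\RV{M}_0)$ is a function of $\RV{S}$, and for
each relay $l$ the pair $(\RV{X}_l,\RV{M}_l)$ is a function of
$\RV{S}_{[l;N]}^{[1;l]}$. The outputs are generated from the inputs by the
channel.
\end{definition}

This covers the distributions in \cite[Eq.~(3)]{RF}. There the source has
variables $\RV{U}^1,\dots,\RV{U}^{N+1}$, relay $j$ has variables
$\RV{V}_j^1,\dots,\RV{V}_j^j$, and their joint law with the states is the
product of all factors
\begin{gather*}
  p(\RV{m}_j|\RV{m}_{[j+1;N]}),\quad
  p(\RV{v}_j^k|\RV{v}_j^{[1;k-1]},\RV{v}_{[j+1;N]}^k,\RV{m}_{[j;N]}),\\
  p(\RV{u}^k|\RV{u}^{[1;k-1]},\RV{v}_{[k;N]}^k,\RV{m}_0,\RV{m}_{[k;N]}).
\end{gather*}
Put
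\begin{equation}\label{eq:dict}
\begin{aligned}
  \RV{S}_0^1&=(\RV{M}_0,\RV{U}^1), &
  \RV{S}_0^k&=\RV{U}^k &&(k\ge2),\\
  \RV{S}_j^1&=(\RV{M}_j,\RV{V}_j^1), &
  \RV{S}_j^k&=\RV{V}_j^k &&(2\le k\le j)
\end{aligned}
\end{equation}
for $j\in[1;N]$, and fill the other cells with constants. Each cell is then
conditioned only on parents, so (\ref{eq:factor}) holds. The input maps are
implicit in \cite{RF} and deterministic in \cite{RFmixed}.
Definition~\ref{def:adm} lets relay $l$ use its own variables and also
support levels $[1;l]$ of the later relays coherently.

\section{Decode-and-forward protocols}\label{sec:df}

\subsection{Multilevel partial decode-and-forward}
Fix an admissible $p$, level rates $R_1,\dots,R_{N+1}\ge0$ and an integer
$B\ge1$. The protocol uses $B+N$ blocks.

\emph{Tables.}
For each cell let $\RV{F}_j^k$ be a random table which lists, for every value
of $\RV{s}_{\pa(j,k)}$, a sample from $p(\,\cdot\,|\RV{s}_{\pa(j,k)})$. All
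entries of all tables are independent. Evaluating
\begin{equation}\label{eq:eval}
  \RV{S}_j^k=\RV{F}_j^k\bigl(\RV{S}_{\pa(j,k)}\bigr),
\end{equation}
parents first, produces an array with law (\ref{eq:factor}). If $\Set{A}$ is
closed, then $\RV{F}_{\Set{A}}$ determines $\RV{S}_{\Set{A}}$. In particular,
relay $l$ can compute its input and state from the tables in the closed set
$[l;N]\times[1;l]$.

\emph{Codebooks.}
For each level $k$ and each $b\in[1-N;B+N]$ draw a codebook. It has
$\lceil2^{nR_k}\rceil$ words if $b\in[1;B]$, and otherwise a single word,
which every node therefore knows. A word has $n$ letters, each a copy of the
column $(\RV{F}_0^k,\dots,\RV{F}_N^k)$, and all letters of all words are
independent. The message consists of one index for each codebook. We denote
the selected words by $\mathbf{C}_b^k$.

\emph{Encoding.}
There is one rule, shown in Fig.~\ref{fig:schedule}:
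\begin{equation}\label{eq:rule}
  \text{in block $t$, cell $(j,k)$ uses row $j$ of $\mathbf{C}_{t-j}^k$.}
\end{equation}
This row supplies one table for each of the $n$ channel uses. Every node
$j\in[0;N]$ applies (\ref{eq:eval}) and its input map, a relay using its own
estimates of the words.

\emph{Decoding.}
For $b\in[1;B]$, node $l\in[1;N+1]$ decodes the indices of
$\mathbf{C}_b^1,\dots,\mathbf{C}_b^l$, in this order, at the end of block
$b+l-1$. For $\mathbf{C}_b^k$ it applies the point-to-point decoder of Step~3
below to the observation $\mathbf{O}$ made up of
\begin{itemize}
  \item its outputs in blocks $[b;b+l-1]$, and
  \item its estimates of the earlier words, namely $\mathbf{C}_b^h$ for
    $h<k$, and $\mathbf{C}_{b'}^h$ for $b'<b$ and $h\le l$.
\end{itemize}
The protocol is causal. In block $t$ relay $l$ needs only the words
$\mathbf{C}_b^h$ with $b\le t-l$ and $h\le l$, and it has decoded these by
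the end of block $t-1$.

\begin{figure}
  \centering
  \renewcommand{\arraystretch}{1.5}
  \begin{tabular}{c|ccc}
     & block $b$ & block $b+1$ & block $b+2$\\ \hline
    row $0$ & \fbox{$b$} & $b+1$ & $b+2$\\
    row $1$ & $b-1$ & \fbox{$b$} & $b+1$\\
    row $2$ & $b-2$ & $b-1$ & \fbox{$b$}
  \end{tabular}
  \caption{Subscripts of the words used by rule (\ref{eq:rule}) for $N=2$.
  The word $\mathbf{C}_b^k$ occupies the boxed diagonal. Everything below
  the diagonal belongs to earlier words.}
  \label{fig:schedule}
\end{figure}

\begin{theorem}[Rost and Fettweis]\label{thm:main}
For an admissible $p$ and $1\le k\le l\le N+1$ let
\begin{equation}\label{eq:r}
  r_l^k=\sum_{j=0}^{l-1}
  \I\Bigl(\RV{S}_j^k;\RV{Y}_l\Bigm|
  \RV{S}_j^{[1;k-1]},\RV{S}_{[j+1;N]}^{[1;l]}\Bigr).
\end{equation}
Then every rate
\begin{equation}\label{eq:R}
  R\le\sup_p\sum_{k=1}^{N+1}\ \min_{l\in[k;N+1]}r_l^k
\end{equation}
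is achievable, the supremum being over all admissible $p$.
\end{theorem}

\begin{IEEEproof}
Fix $p$ and $B$. For each $k$ take $R_k<\min_l r_l^k$, or $R_k=0$ if this
minimum is zero. A level of rate zero needs no decoding. Fix the message, and
first consider the \emph{ideal run}, in which the nodes use the true words
instead of their estimates, both to transmit and to form $\mathbf{O}$.

\emph{Step 1: each decision faces a memoryless channel.}
For $\nu\in[1;n]$, collect the $\nu$-th letter of every selected word and the
$\nu$-th outputs of every block. Encoding acts letter by letter and the
network is memoryless. Hence these $n$ collections are i.i.d., with a law
that depends neither on $n$ nor on the message, and the words not selected
are independent of them. So when node $l$ decodes $\mathbf{C}_b^k$, the pair
$(\mathbf{C}_b^k,\mathbf{O})$ consists of $n$ i.i.d.\ copies of a pair
$(\RV{C},\RV{O})$, and every competing word is independent of $\mathbf{O}$.

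\emph{Step 2: this channel has $\I(\RV{C};\RV{O})\ge r_l^k$.}
For every closed set $\Set{A}$,
\begin{equation}\label{eq:closed}
  \Ent(\RV{Y}_l|\RV{F}_{\Set{A}})=\Ent(\RV{Y}_l|\RV{S}_{\Set{A}}).
\end{equation}
Indeed, $\RV{F}_{\Set{A}}$ determines $\RV{S}_{\Set{A}}$, and the rest of the
array is computed from $\RV{S}_{\Set{A}}$ and tables independent of
$\RV{F}_{\Set{A}}$. Thus the law of $\RV{Y}_l$ given $\RV{F}_{\Set{A}}$
depends only on $\RV{S}_{\Set{A}}$.

For $j\in[0;l-1]$ let
\[
  \Set{A}_j=\bigl(\{j\}\times[1;k-1]\bigr)\cup
            \bigl([j+1;N]\times[1;l]\bigr).
\]
Since $k\le l$, both $\Set{A}_j$ and $\Set{A}_j\cup\{(j,k)\}$ are closed. By
(\ref{eq:rule}), in block $b+j$ the table in cell $(j,k)$ is entry $\RV{C}_j$
of the column $\RV{C}$, while the tables in $\Set{A}_j$ come from earlier
words. The latter tables are therefore contained in $\RV{O}$, as is the
output of node $l$ in that block. The tables of one block are independent and
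distributed as $\RV{F}$. Consequently
\begin{align*}
  \I(\RV{C};\RV{O})
  &\ge\sum_{j=0}^{l-1}\I(\RV{C}_j;\RV{O})
   \ge\sum_{j=0}^{l-1}\I(\RV{F}_j^k;\RV{Y}_l|\RV{F}_{\Set{A}_j})\\
  &=\sum_{j=0}^{l-1}\I(\RV{S}_j^k;\RV{Y}_l|\RV{S}_{\Set{A}_j})=r_l^k .
\end{align*}
The first inequality holds because the $\RV{C}_j$ are independent. The second
keeps only the part of $\RV{O}$ just named. The next equality is
(\ref{eq:closed}), applied to $\Set{A}_j$ and to $\Set{A}_j\cup\{(j,k)\}$.

\emph{Step 3: Shannon's argument \cite{Shannon57}.}
Choose $\gamma$ with $R_k<\gamma<r_l^k$. The decoder returns the index of the
first word $\mathbf{c}$ of the codebook (any index if there is none) for
which
\[
  \prod_{\nu=1}^n
  \frac{p_{\RV{O}|\RV{C}}(\mathbf{O}[\nu]\,|\,\mathbf{c}[\nu])}
       {p_{\RV{O}}(\mathbf{O}[\nu])}>2^{n\gamma}.
\]
By Step~2 and the law of large numbers, the selected word passes this test
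with probability tending to one. For a competing word the product has mean
one, so it passes with probability at most $2^{-n\gamma}$ by Markov's
inequality. There are at most $2^{nR_k}$ competitors, so the error
probability tends to zero. The number of decisions does not depend on $n$.
Hence all decisions of the ideal run are correct with probability tending to
one, uniformly in the message.

\emph{Step 4: the actual code.}
Given the codebooks, take any sequence of network outputs on which all ideal
decisions are correct. By induction over the decisions in time order, the
actual protocol makes the same decisions and sends the same inputs along this
sequence. The sequence thus has the same probability in both runs, and the
actual error probability also tends to zero.

Fix codebooks whose error probability, averaged over the messages, is at most
the ensemble mean. Discarding the worse half of the messages leaves a maximal
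error probability of at most twice that mean, at a rate of at least
\[
  \frac{nB\sum_kR_k-1}{n(B+N)}.
\]
This comes arbitrarily close to the right side of (\ref{eq:R}) if we choose
$p$ and the $R_k$, then $B$, and finally $n$.
\end{IEEEproof}

To recover the formulas of \cite{RF}, substitute (\ref{eq:dict}) into
(\ref{eq:r}). Let $\mathbf{V}_{j,l}$ collect all $\RV{V}_i^h$ with $i>j$ and
$h\le\min(i,l)$. The terms with $1\le j<k$ vanish because their cells are
constant, which leaves
\begin{align*}
  r_l^1&=\I\bigl(\RV{M}_0,\RV{U}^1;\RV{Y}_l\bigm|
           \mathbf{V}_{0,l},\RV{M}_{[1;N]}\bigr)\\
       &\quad+\sum_{j=1}^{l-1}\I\bigl(\RV{M}_j,\RV{V}_j^1;\RV{Y}_l\bigm|
           \mathbf{V}_{j,l},\RV{M}_{[j+1;N]}\bigr)
\end{align*}
and, for $k\ge2$,
\begin{align*}
  r_l^k&=\I\bigl(\RV{U}^k;\RV{Y}_l\bigm|
           \RV{U}^{[1;k-1]},\mathbf{V}_{0,l},\RV{M}_{[0;N]}\bigr)\\
       &\quad+\sum_{j=k}^{l-1}\I\bigl(\RV{V}_j^k;\RV{Y}_l\bigm|
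           \RV{V}_j^{[1;k-1]},\mathbf{V}_{j,l},\RV{M}_{[j;N]}\bigr).
\end{align*}
These agree term by term with \cite[Eqs.~(1) and (2)]{RF}.

In \cite{RF} a supremum is printed in the bound for each level. It has to be
read as one supremum common to all levels, as in (\ref{eq:R}), and this is
how the same authors write it in \cite[Theorem~1]{RFmixed} and
\cite[Theorem~1]{RFlimits}. Separate suprema would make the statement false.
For example, let $N=1$, let the source always transmit a uniform bit
$\RV{X}_0$, let the relay always listen, and let
$\RV{Y}_1=\RV{Y}_2=\RV{X}_0$. The choice $\RV{U}^1=\RV{X}_0$ gives one bit at
level~1. The choice $\RV{U}^2=\RV{X}_0$ with $\RV{U}^1$ constant gives one
bit at level~2. A destination with binary output cannot receive their sum.

In Theorem~\ref{thm:main} the states depend on the message. The same proof
gives \cite[Corollary~1]{RF}, where they are agreed in advance.

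\begin{corollary}[to Theorem~\ref{thm:main}]\label{cor:fixed}
Let $\RV{Q}=\RV{M}_{[0;N]}$ have any distribution, and let the factors in
(\ref{eq:factor}) and the maps giving the $\RV{X}_j$ depend on $\RV{Q}$ as
well. If every term of (\ref{eq:r}) is also conditioned on $\RV{Q}$, then the
rates (\ref{eq:R}) are achievable with a fixed schedule known to all nodes.
\end{corollary}

\begin{IEEEproof}
Draw an independent copy of $\RV{Q}$ for each channel use and reveal the
schedule to all nodes. Give each table $\RV{Q}$ as a further argument, and
include the schedule in $\mathbf{O}$. Then (\ref{eq:closed}) holds with
$\RV{Q}$ added to both conditions, and in Step~2 we have
$\I(\RV{C}_j;\RV{O})\ge\I(\RV{F}_j^k;\RV{Y}_l|\RV{F}_{\Set{A}_j},\RV{Q})$.
Steps~1 and~3 are unchanged. In Step~4, fix the schedule together with the
codebooks.
\end{IEEEproof}

\subsection{Multilevel decode-and-forward}
With only one level, every relay decodes the whole message. This gives
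\cite[Corollary~2]{RF}, the half-duplex form of the rate of Xie and Kumar
\cite{XK}.

\begin{corollary}[to Theorem~\ref{thm:main}]
For any joint distribution of the inputs and states that respects the
half-duplex constraint, the rate
\[
  \min_{l\in[1;N+1]}
  \I\bigl(\RV{X}_{[0;l-1]},\RV{M}_{[0;l-1]};\RV{Y}_l\bigm|
          \RV{X}_{[l;N]},\RV{M}_{[l;N]}\bigr)
\]
is achievable. With a fixed schedule one can achieve
\[
  \min_{l\in[1;N+1]}
  \I\bigl(\RV{X}_{[0;l-1]};\RV{Y}_l\bigm|
          \RV{X}_{[l;N]},\RV{M}_{[0;N]}\bigr).
\]
\end{corollary}

\begin{IEEEproof}
Take $\RV{S}_j^1=(\RV{M}_j,\RV{X}_j)$ in Theorem~\ref{thm:main}, or
$\RV{S}_j^1=\RV{X}_j$ in Corollary~\ref{cor:fixed}, with all other cells
constant. Every law of a single column factors as in (\ref{eq:factor}), and
the chain rule turns $r_l^1$ into the stated expression.
\end{IEEEproof}

\section{Summary and outlook}
We proved the partial decode-and-forward rates of \cite{RF} for
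finite-alphabet memoryless networks from point-to-point random coding.
Independent tables take the place of superposition codebooks, and the
identity (\ref{eq:closed}) shows that no rate is lost by this change. Steps~1,
3 and~4 do not depend on the levels being nested. It would be worth examining
which other message splittings, such as that of \cite{TV}, can be handled by
changing only the schedule and Step~2.

\end{document}
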